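# Worst-Case Exponential Amplification by Heterogeneous Droop Control and the Limits of Voltage Certificates for Linearized Line Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The all-time voltage certificate of Pantazis and Chong for local droop control ignores the inverter time constants and does not tend to zero with the disturbance. We ask how far it can be improved in the linearized DistFlow model started from rest. Consider a line feeder with $N$ buses whose parameters are uniform up to a fixed factor and whose loop gain per segment is fixed and at most one. We construct symmetric dead-zone droop curves and time constants that amplify a fluctuation of the head voltage exponentially in $N$, up to a constant fraction of the deviation that the inverter capacities allow. Hence, on the downstream half of the feeder, no certificate built from the same data gains more than a constant factor, unless the fluctuation is exponentially small. The example uses exponentially spread time constants and dead zones, and its constants are very small. We also derive two certificates that are proportional to the disturbance and need no small-gain condition. On these feeders, the worst amplification lies between $e^{\Omega(N)}$ and $e^{O(N\log N)}$, and it is polynomially bounded exactly when the permitted ratio of time constants is.

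## 1 Introduction

Under local droop control, each inverter sets its reactive power from the voltage at its own bus. A voltage certificate bounds the resulting deviations at all times and for all admissible disturbances. Chong, Umsonst and Sandberg [2] obtained one for slope-restricted droop curves. Pantazis and Chong [1] sharpened it bus by bus and removed its dependence on the inverter time constants.

Their bound adds up the worst effects of all inverters, and it stays positive as the disturbance vanishes. Since each inverter opposes the deviation it measures, one might expect a much better bound for small disturbances. We show that on long feeders this expectation is wrong.

The equilibria of local Volt/VAR control minimize a convex energy [4,5]. Bounds proportional to the disturbance are known under small-gain conditions, see [6] and [1, Theorem 2]. Input-to-state stability is proved in [7] for monotone controllers with a common, sufficiently small step size. For given time constants, [3] certifies safety whenever a system of matrix inequalities is feasible. These are all sufficient conditions. The limitation of local control established in [8] concerns equilibria. We know of no earlier exponential lower bound on the transient deviation in this model.

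Our construction borrows the idea of a charge pump. Rectifiers accumulate a large offset from a small oscillation in the Cockcroft–Walton multiplier [9], and converters with clocked switches reach exponential ratios [10]. Here there are no switches, the slopes and capacities are prescribed, and all stages must be driven through one small input.

### 1.1 Main Contributions

**(1) A lower bound for every certificate.** On nearly uniform line feeders (Assumption 3), suitable droop curves and time constants amplify the head fluctuation exponentially along the feeder (Theorem 1). Consequently, the certificate of [1] is optimal up to a constant factor on the downstream half, even for exponentially small fluctuations (Corollary 1).

**(2) Certificates proportional to the disturbance.** For arbitrary feeders and slopes, we give one certificate that grows with the square root of the ratio of time constants and one that does not depend on them (Theorem 2). For a fixed gain per segment, the second matches the exponent of the lower bound up to a factor $O(\log N)$ (Corollary 2).

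All results assume a zero initial state. The lower bound is a worst case over inverter settings and does not describe typical installations.

## 2 Problem Formulation

### 2.1 Notation

Let $\mathcal N=\{1,\dots,N\}$ and $s_+=\max\{s,0\}$. For $a\ge0$, let $\operatorname{sat}_a$ be the projection onto $[-a,a]$ and let $\operatorname{dz}_a(s)=s-\operatorname{sat}_a(s)$. The supremum norm of a function is $\|\cdot\|_\infty$.

### 2.2 Radial Network Model

We use the model of [1,2]. Let $q_j$ be the reactive injection of inverter $j$. Let $y_j$ and $y_0$ be the deviations of the squared voltage at bus $j$ and at the feeder head. Then

$$\tau_j\dot q_j=-q_j+K_j(y_j),\qquad y=-\widetilde Hq+\phi+y_0\mathbf 1,\qquad q(0)=0, \tag{1}$$

where

$$\widetilde h_{ij}=\min\{s_i,s_j\}+2X'_{i-1}\mathbf 1_{\{i=j\}},\qquad s_i=2\sum_{k=0}^{i-1}X_k .$$

The feeder reactances satisfy $X_k>0$ and the service reactances satisfy $X'_k\ge0$, so $\widetilde H\succ0$ [1, Lemma 2]. The vector $\phi$ is linear in the customers' active injections and reactive loads.

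**Assumption 1.** Each $K_j$ is nondecreasing and $d_j$-Lipschitz, with $K_j(0)=0$ and $|K_j|\le\bar K_j$, where $d_j,\bar K_j>0$. □

**Assumption 2.** The disturbances are piecewise continuous. The active injections and reactive loads range over a box symmetric about zero, and $|y_0(t)|\le\bar\varepsilon$, where $\bar\varepsilon>0$. □

Let $\bar\phi_i$ be the maximum of $|\phi_i|$ over the box, and put $\ell_i=\bar\phi_i+\bar\varepsilon$. Theorem 1 of [1] states that $|y_i(t)|\le b_i$ for all $t\ge0$, where

$$b_i=\ell_i+\sum_j\widetilde h_{ij}\min\Big\{\bar K_j,\ d_j\Big(\ell_j+\sum_k\widetilde h_{jk}\bar K_k\Big)\Big\}. \tag{2}$$

### 2.3 Problem Statement

For $\theta\in[1,\infty]$, let $b_i^\star(\theta)$ be the supremum of $|y_i(t)|$ over all $t\ge0$, all curves and disturbances satisfying Assumptions 1 and 2, and all time constants with $\tau_{\max}/\tau_{\min}\le\theta$. Thus $b_i^\star(\infty)$ is the smallest valid certificate that depends only on the network, the bounds $d_j,\bar K_j$ and the disturbance bounds. Taking $t=0$ gives the first inequality in

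$$\ell_i\le b_i^\star(\theta)\le b_i. \tag{3}$$

Our objectives are the following.

(i) Sections 3 and 4 bound $b_i^\star(\theta)$ from below and compare it with (2).

(ii) Section 5 bounds $b_i^\star(\theta)$ from above and identifies when (2) can be improved.

## 3 Limits of Voltage Certificates

The lower bound holds on every feeder of the following kind.

**Assumption 3.** There are $x,d,\bar K>0$ and $\beta\ge1$ such that $\omega:=\sqrt{xd}\le1$ and, for all indices,

$$x\le X_k\le\beta x,\qquad X'_k\le\beta x,\qquad d\le d_j\le\beta d,\qquad \bar K\le\bar K_j\le\beta\bar K.\qquad\square$$

The gain per segment $\omega^2$ may be arbitrarily small.

**Theorem 1.** Under Assumptions 1–3, there is $c>0$, depending only on $\beta$, such that for all $i\in\mathcal N$ and $\theta\in[1,\infty]$,

$$b_i^\star(\theta)\ \ge\ c\,\min\big\{\,i^2x\bar K,\ \ \bar\varepsilon\,e^{c\omega i},\ \ \bar\varepsilon\,\theta^{c}\,\big\}.$$

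This remains true if $\phi=0$ and every curve has the form $K_j=\kappa_j\operatorname{sat}_{a'_j}\circ\operatorname{dz}_{a_j}$ with $\kappa_j\ge0$. □

*Proof:* See Section 4. ■

The curves in Theorem 1 are the usual symmetric ones with a dead zone and saturation. On the downstream half, the first term has the order of the deviation produced when all inverters act at full capacity in one direction. This gives the following comparison.

**Corollary 1.** Under Assumptions 1–3, suppose that $\bar\varepsilon\ge N^2x\bar K\,e^{-c\omega N/2}$. Then, for every $i\ge N/2$,

$$b_i^\star(\infty)\le b_i\le\big(1+16\beta^2/c\big)\,b_i^\star(\infty).\qquad\square$$

*Proof:* Theorem 1 gives $b_i^\star(\infty)\ge cN^2x\bar K/4$, while (2) gives $b_i\le\ell_i+4\beta^2N^2x\bar K$. Combine these with (3). ■

## 4 Construction of an Amplifying Feeder

The feeder is divided into blocks of three inverter groups, each block much slower than the previous one. The first two groups of a block filter an incoming pulse. The third responds only to the tip of the filtered pulse and accumulates a voltage offset. Repeated pulses make this offset trace a larger and slower copy of the incoming pulse, which drives the next block.

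### 4.1 A skewed pulse

**Lemma 1.** There are $P,a,\nu>0$, $\lambda\in(1,2]$ and a $C^2$ function $\mu$ supported in $[0,P]$ with the following properties. The functions $\psi:=\mu''$ and $\pi:=\mu+2\mu'+\mu''$ are Lipschitz, $\|\pi\|_\infty=1$, and

$$\min\psi\ge\lambda+2\nu-a,\qquad \max\psi\ge\lambda+2\nu+a.\qquad\square \tag{4}$$

*Proof:* See Appendix. ■

The filter $(s/(s+1))^2$ maps $\pi$ to $\psi$. By (4), after subtracting any offset in $[-\lambda,\lambda]$, the signal $\psi$ leaves the dead zone $[-a,a]$ upwards and never downwards. Since $\min\psi\le0$, we also have $a\ge\lambda+2\nu$.

We fix this pulse and put

$$B=2+\|\mu\|_\infty+\|\mu'\|_\infty,\qquad B'=1+\frac{3B\lambda}{\lambda-1}.$$

### 4.2 Inverter settings

Take $\phi=0$ and an integer $M\ge1$. Let $\eta\le1/4$ be the reciprocal of a positive integer. In this section, the constants in $O(\cdot)$ depend only on $\beta$, and $\eta$ is chosen sufficiently small in terms of $\beta$ alone. Define

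$$A_n=\lambda^n\bar\varepsilon,\qquad T_n=\eta^{-4n},\qquad m_n=\Big\lceil\max\big\{1/\omega,\ \sqrt{A_n/(x\bar K)}\big\}\Big\rceil .$$

Note that $\sum_{k\le n}A_k=O(A_n)$ and that $m_n$ is nondecreasing.

Starting at the head, cut the feeder into consecutive sections $g=(n,k)$, with $1\le n\le M$ and $1\le k\le3$, in lexicographic order. Section 4.4 verifies that they fit. Their parameters are as follows.

| Section $g$ | Loop gain $L_g$ | Time constant $\tau_g$ | Dead zone $a_g$ |
|---|---|---|---|
| $(n,1)$ | $\eta^{-2}$ | $\eta^{-2}T_n$ | $0$ |
| $(n,2)$ | $\eta^{-3}$ | $\eta^{-3}T_n$ | $0$ |
| $(n,3)$ | $\eta^{-1}$ | $T_{n+1}$ | $aA_{n-1}$ |

Section $g$ contains $m_nL_g/\eta$ buses, and its last $m_n$ buses form the group $\mathcal G_g$. Let $s_g$ be the value of $s_j$ at its last bus. Let $r_g$ be the increase of $s_g$ over the preceding section, with $r_{1,1}=s_{1,1}$. For $j\in\mathcal G_g$, set

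$$\tau_j=\tau_g,\qquad K_j=\kappa_g\operatorname{sat}_{B'A_n}\circ\operatorname{dz}_{a_g},\qquad \kappa_g=\frac{L_g}{r_gm_n}.$$

All other inverters have $K_j=0$ and $\tau_j=\tau_{1,1}$, so their injections remain zero.

For $j\in\mathcal G_g$, Assumption 3 and (1) give

$$\frac{2xm_nL_g}{\eta}\le r_g\le\frac{2\beta xm_nL_g}{\eta},\qquad \kappa_g\le\frac{\eta}{2xm_n^2},\qquad |q_j(t)|\le\|K_j\|_\infty\le\frac{\eta B'A_n}{2xm_n^2}. \tag{5}$$

By the choice of $m_n$, we have $\kappa_g\le d$ and $\|K_j\|_\infty\le\eta B'\bar K/2\le\bar K$. Hence Assumption 1 holds. Moreover, $\tau_{\max}/\tau_{\min}\le\eta^{-4M}$.

Define the group injections, flows, voltage drops and lumped voltages by

$$Q_g=\sum_{j\in\mathcal G_g}q_j,\qquad f_g=\sum_{g'\ge g}Q_{g'},\qquad w_g=r_gf_g,\qquad u_g=y_0-\sum_{g'\le g}w_{g'},$$

and write $z_n=u_{n,2}$. The next result shows that each section is only weakly affected by those downstream.

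**Lemma 2.** Let $y_0$ be continuous with $|y_0|\le\bar\varepsilon$. At any time at which

$$|w_{n,k}|\le BA_n\quad\text{for all }n,k, \tag{6}$$

the following relations hold for $1\le n\le M$:

$$T_n\dot w_{n,1}=u_{n,1}+O(\eta A_n),\qquad T_n\dot w_{n,2}=z_n+O(\eta A_n), \tag{7}$$

$$T_{n+1}\dot w_{n,3}=-w_{n,3}+\eta^{-1}\operatorname{dz}_{aA_{n-1}}\!\big(z_n-w_{n,3}+O(\eta A_n)\big)+O(\eta A_n). \tag{8}$$

Also, $y_i=u_{M,3}+O(\eta A_M)$ at the last bus of section $(M,3)$ and at every later bus. □

*Proof:* See Appendix. ■

### 4.3 The disturbance

Let $t_f=PT_{M+1}$. For $1\le n\le M+1$, divide $[0,t_f]$ into *$n$-slots* of length $PT_n$. Each $(n+1)$-slot consists of $\eta^{-4}$ $n$-slots.

Every $n$-slot receives a sign $\sigma_n\in\{-1,0,1\}$ and is called *active* if $\sigma_n\ne0$. On an $n$-slot starting at $t_0$, put

$$(\mu_n,\psi_n,\pi_n)(t)=\sigma_nA_{n-1}\,(\mu,\psi,\pi)\big((t-t_0)/T_n\big).$$

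Then $\mu_n$ is $C^2$ on $[0,t_f]$, with $\psi_n=T_n^2\ddot\mu_n$ and $\pi_n=\mu_n+2T_n\dot\mu_n+\psi_n$. For $n\le M$, define the tracking error

$$e_n=w_{n,3}+\pi_{n+1}.$$

The single $(M+1)$-slot has sign $1$. For $n\le M$, the sign of an $n$-slot is chosen at its starting time $t_0$, with larger $n$ first when starting times coincide:

$$\sigma_n=\begin{cases}-\operatorname{sgn}e_n(t_0),&\text{if }\sigma_{n+1}\ne0\text{ and }|e_n(t_0)|>\eta A_n,\\ 0,&\text{otherwise.}\end{cases} \tag{9}$$

Finally, set $y_0=\pi_1$ on $[0,t_f]$ and $y_0=0$ afterwards. Solving (1) one $1$-slot at a time defines $y_0$ as a fixed Lipschitz function of time with $|y_0|\le\bar\varepsilon$.

**Lemma 3.** For this disturbance, (6) holds on $[0,t_f]$. Moreover, for $1\le n\le M$:

(i) $z_n=\sum_{k=1}^n\psi_k+O(\sqrt\eta A_n)$ on $[0,t_f]$;

(ii) $|e_n|\le\sqrt\eta A_n$ on $[0,t_f]$;

(iii) in each $(n+1)$-slot, the fraction of active $n$-slots is at most $\sqrt\eta$. □

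*Proof:* Let $[0,t^*]\subseteq[0,t_f]$ be the largest initial interval on which (6) holds. We prove (i)–(iii) on this interval by induction on $n$, with (iii) restricted to slots contained in it.

Put $z_0=w_{0,2}=\sigma_0=0$ and $w_{0,3}=-y_0$. Then $e_0=0$, so (ii) and (iii) hold for $n=0$. Now suppose that they hold at all levels below $n$.

*Step 1: the filters.* For $1\le k\le n$, define

$$\xi_1=w_{k,1}-\mu_k-T_k\dot\mu_k-\eta^4w_{k-1,2},\qquad \xi_2=w_{k,2}-T_k\dot\mu_k-\eta^4w_{k-1,2}.$$

Since $u_{k,1}=z_{k-1}+\pi_k-e_{k-1}-w_{k,1}$, the induction hypothesis (ii) and (6) give

$$u_{k,1}=z_{k-1}+T_k\dot\mu_k+\psi_k-\xi_1+O(\sqrt\eta A_k),$$

$$z_k=z_{k-1}+\psi_k-\xi_1-\xi_2+O(\sqrt\eta A_k). \tag{10}$$

By (7), $T_k\eta^4\dot w_{k-1,2}=z_{k-1}+O(\eta A_k)$. Differentiating $\xi_1$ and $\xi_2$ and using (7) again yields

$$T_k\dot\xi_1=-\xi_1+O(\sqrt\eta A_k),\qquad T_k\dot\xi_2=-\xi_1-\xi_2+O(\sqrt\eta A_k).$$

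Both variables start at zero, so

$$\xi_1,\xi_2=O(\sqrt\eta A_k). \tag{11}$$

Summing (10) over $k\le n$ proves (i), with a constant independent of $n$.

*Step 2: one slot.* We have $T_{n+1}\dot\pi_{n+1}=O(A_n)$ almost everywhere. Hence (8) gives

$$T_{n+1}\dot e_n=\eta^{-1}\operatorname{dz}_{aA_{n-1}}(v)+O(A_n),\qquad v=z_n-w_{n,3}+O(\eta A_n). \tag{12}$$

By (6), $v=O(A_n)$. Thus $e_n$ varies by $O(\eta^3A_n)$ over the part of any $n$-slot that lies in $[0,t^*]$.

Let $C\ge2$ bound the constant in the last term of (8). Consider an $n$-slot contained in $[0,t^*]$ that starts with $|e_n|\le C\eta A_n$. Throughout this slot, $|w_{n,3}|\le\lambda A_{n-1}+O(\eta A_n)$.

Suppose first that the slot is inactive. By (9), all lower signs vanish, so $z_n=O(\sqrt\eta A_n)$ by (i). Since $a\ge\lambda+2\nu$, the dead-zone term is zero. Therefore

$$e_n\text{ changes by }O(\eta^4A_n)\text{ over an inactive slot.} \tag{13}$$

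The slot ends with $|e_n|\le C\eta A_n$ in both possible cases:

- If $\sigma_{n+1}\ne0$, the slot started with $|e_n|\le\eta A_n$, and (13) suffices.
- If $\sigma_{n+1}=0$, then $e_n=w_{n,3}$ and $|T_{n+1}\dot e_n+e_n|\le C\eta A_n$, which preserves the bound.

Suppose next that $\sigma_n=1$, so that the slot starts with $e_n<-\eta A_n$. Whenever $\sigma_{n-1}=0$, all lower signs vanish too, and (i) gives

$$v\ge A_{n-1}(\psi-\lambda-\nu),$$

where $\psi$ is evaluated at $(t-t_0)/T_n$. By (4), $\psi-\lambda-\nu\ge-a$. At these times, therefore,

$$\operatorname{dz}_{aA_{n-1}}(v)\ge A_{n-1}(\psi-\lambda-\nu-a)_+ .$$

By the induction hypothesis (iii), the remaining times form a fraction at most $\sqrt\eta$ of the slot, and there $v=O(A_n)$. Put $I=\int_0^P(\psi-\lambda-\nu-a)_+$, which is positive by (4). Integrating (12) shows that $e_n$ increases by at least

$$\eta^3A_{n-1}\big(I-O(\sqrt\eta)\big)\ge I\eta^3A_n/4 .$$

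Since its variation is $O(\eta^3A_n)$, it does not change sign. The case $\sigma_n=-1$ is symmetric. Thus

$$|e_n|\text{ decreases by at least }I\eta^3A_n/4\text{ over an active slot.} \tag{14}$$

*Step 3: all slots.* Since $e_n(0)=0$, Step 2 gives $|e_n|\le C\eta A_n$ at every boundary of an $n$-slot in $[0,t^*]$. Hence $|e_n|=O(\eta A_n)$ on all of $[0,t^*]$, which implies (ii).

Suppose that an $(n+1)$-slot in $[0,t^*]$ contains $J$ active $n$-slots. Summing (13) and (14) over it gives

$$JI\eta^3A_n/4\le C\eta A_n+\eta^{-4}\,O(\eta^4A_n).$$

The active fraction $J\eta^4$ is therefore $O(\eta)$, which implies (iii). No constant depends on $n$ or $M$, so one choice of $\eta$ closes the induction.

*Step 4: continuation.* By (11), (ii) and the definition of $B$, all inequalities in (6) are strict on $[0,t^*]$. By continuity, $t^*=t_f$. ■

### 4.4 Proof of Theorem 1

The inequality $|\pi_{M+1}|\ge\frac34A_M$ holds on a fraction of $[0,t_f]$ that is positive and depends only on $\pi$. By Lemma 3(iii), it holds at some time with $\sigma_M=0$. At that time, $z_M=O(\sqrt\eta A_M)$ and

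$$u_{M,3}=z_M+\pi_{M+1}-e_M=\pi_{M+1}+O(\sqrt\eta A_M).$$

If the sections fit into the first $i$ buses, Lemma 2 gives

$$\sup_t|y_i(t)|\ge A_M/2. \tag{15}$$

Now fix $\eta$, and put $c_1=\eta^4/\big(6+3(1-\lambda^{-1/2})^{-1}\big)$. Consider the conditions

$$M\le c_1\omega i,\qquad A_M\le c_1^2i^2x\bar K,\qquad \eta^{-4M}\le\theta. \tag{16}$$

Since $\omega\le1$, we have $m_n\le2/\omega+\sqrt{A_n/(x\bar K)}$. Under (16), the number of buses used is at most

$$3\eta^{-4}\sum_{n=1}^Mm_n\le3\eta^{-4}\Big(2c_1i+\frac{c_1i}{1-\lambda^{-1/2}}\Big)=i .$$

Thus (16) implies $b_i^\star(\theta)\ge A_M/2$. By (3), this bound also holds for $M=0$.

If (16) fails for $M=0$, then $b_i^\star(\theta)\ge\bar\varepsilon>c_1^2i^2x\bar K$. Otherwise, take the largest $M$ satisfying (16). Since $M+1$ violates one of the conditions,

$$b_i^\star(\theta)\ge\frac{A_{M+1}}4\ge\frac14\min\Big\{\bar\varepsilon\lambda^{c_1\omega i},\ \ c_1^2i^2x\bar K,\ \ \bar\varepsilon\,\theta^{\log\lambda/(4\log(1/\eta))}\Big\}.$$

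In both cases, the theorem holds with $c=\min\{c_1^2/4,\ c_1\log\lambda,\ \log\lambda/(4\log(1/\eta))\}$. ■

## 5 Certificates Proportional to the Disturbance

We now bound the amplification from above. Assumption 3 is not needed for the first result.

**Theorem 2.** Under Assumptions 1 and 2, for all $i\in\mathcal N$ and $t\ge0$,

$$|y_i(t)|\le\ell_i+\sqrt{\widetilde h_{ii}\min\{E_1,E_2\}},$$

where

$$E_1=\sum_j\frac{\tau_{\max}}{\tau_j}\,d_j\ell_j^2,\qquad E_2=2\Big(\sum_jd_j\ell_j^2\Big)\prod_j\big(1+2d_j\widetilde h_{jj}\big).\qquad\square$$

*Proof:* See Appendix. ■

The proof uses only that $\widetilde H\succeq0$, so it also covers branched networks. It is based on the energy of [4,5]. The bound $E_1$ uses the duality gap familiar from conditional gradient methods [11]. The bound $E_2$ is in the spirit of Meshulam's theorem that projections onto finitely many affine subspaces stay bounded in any order [12]; see also [13].

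In comparison, [1, Theorem 2] applies to local droop only when $\operatorname{diag}(d_j)\widetilde H$ has spectral radius below one. Under Assumption 3, that radius is at least $d\,\mathbf 1^\top\widetilde H\mathbf 1/N\ge\frac23\omega^2N^2$, so the condition fails on long feeders.

**Corollary 2.** Under Assumptions 1–3 with $\phi=0$, the worst amplification $\Gamma_N(\theta):=\sup_{\bar\varepsilon>0}b_N^\star(\theta)/\bar\varepsilon$ satisfies

$$c\min\{\theta^c,e^{c\omega N}\}\le\Gamma_N(\theta)\le1+2\beta\omega N\sqrt{\min\big\{\theta,\ 2(1+8\beta^2\omega^2N)^N\big\}} .$$

In particular, for fixed $\beta$ and $\omega$:

(i) $e^{\Omega(N)}\le\Gamma_N(\infty)\le e^{O(N\log N)}$;

(ii) $\Gamma_N(\theta_N)$ is polynomially bounded in $N$ if and only if $\theta_N$ is. □

*Proof:* For the lower bound, let $\bar\varepsilon\to0$ in Theorem 1. For the upper bound, use $\widetilde h_{jj}\le4\beta xN$ and $d_j\le\beta d$ in Theorem 2. ■

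The condition on $\bar\varepsilon$ in Corollary 1 is therefore necessary up to a logarithm in the exponent. Indeed, for $\omega N\ge2$, the minimum in (2) equals $\bar K_j$ for all $j\ge N/2$, so $b_N\ge N^2x\bar K/2$. If $\beta$ and $\omega$ are fixed, $\phi=0$ and $\bar\varepsilon\le N^2x\bar K\,N^{-N}$, then Corollary 2 gives $b_N^\star(\infty)/b_N\to0$.

**Example 1.** Consider the feeder of Section 4. Each of the following changes removes the exponential growth.

*Equal time constants.* With the same curves and $\theta=1$, Corollary 2 bounds the amplification by $1+2\beta\omega N$.

*Linear curves.* Let $K(y)=Dy$ with $D$ diagonal and $0<D_{jj}\le d_j$, and let $T=\operatorname{diag}(\tau_j)$ be arbitrary. The system is stable, since $T^{-1}D$ and $D^{-1}+\widetilde H$ are positive definite. Its response to $y_0$ at frequency $\Omega$ solves

$$(\widetilde H+D^{-1}+\mathrm j\Omega D^{-1}T)q=\mathbf 1 .$$

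Multiplying by $q^*$ and taking real parts gives $q^*\widetilde Hq\le\frac14\sum_jd_j$, so $|(\widetilde Hq)_N|\le\beta\omega N$. A stable, strictly proper scalar system of order at most $N$ has peak gain at most $2N$ times its $H_\infty$ norm [14]. The amplification is thus at most $1+2\beta\omega N^2$.

*Coordination.* Keep the curves and time constants, but use the virtual controller of [1] with coordination matrix $\alpha\widetilde H^{-1}$, $\alpha>0$, and no feedforward. Its states obey $\tau_j\dot\zeta_j=-\zeta_j+K_j(y_0-\alpha\zeta_j)$. From rest, $|\alpha\zeta_j|\le\bar\varepsilon$ and hence $|y_j|\le2\bar\varepsilon$. The injections respect the inverter limits for small $\bar\varepsilon$. The downstream growth that this controller was designed to remove from the certificate is therefore also removed from the voltages themselves.

## 6 Conclusion

On the downstream half of nearly uniform line feeders, the certificate of [1] is within a constant factor of the best one based on the same data, unless the head fluctuation is exponentially small. An unbounded improvement in this range requires further information. For small disturbances, a bound on the ratio of the inverter time constants suffices.

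The constant $c$ obtained here is very small, so the lower bound is a statement about scaling. We have not closed the factor $\log N$ in Corollary 2, nor determined the best exponent of $\theta$ between $c$ and $1/2$.

## 7 Appendix

*Proof of Lemma 1:* Let $\chi(s)=-(1-s^2)_+^3$. On $[-1,1]$ we have $\chi''(s)=6(1-s^2)(1-5s^2)$. Thus $\chi''$ is Lipschitz on $\mathbb R$, with $\chi''(0)=6$ and $\min\chi''=-24/5$.

Put $\hat\mu(t)=\chi(t/k)$ and $\hat\pi=\hat\mu+2\hat\mu'+\hat\mu''$. As $k\to\infty$, $\hat\pi(ks)\to\chi(s)$ uniformly. For large $k$, therefore, $|\hat\pi|$ attains its maximum at a point $t_1$ with $\hat\pi(t_1)<0$ and $\chi''(t_1/k)>5$. Fix such a $k$ and scale $\hat\mu$ so that $\hat\pi(t_1)=-1$. Then

$$4\Delta:=\hat\mu''(t_1)+\min\hat\mu''>0 .$$

Choose a smooth, even, compactly supported function with integral zero, values in $[-\Delta,2]$ and value $2$ at the origin. Its first moment also vanishes, so it equals $\varphi''$ for a compactly supported $\varphi$. Set

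$$\mu(t)=\hat\mu(t)+\epsilon^2\varphi\big((t-t_1)/\epsilon\big).$$

As $\epsilon\to0$, we have $\pi=-1+\varphi''((t-t_1)/\epsilon)+o(1)$ uniformly on the support of the added term. Elsewhere $\pi=\hat\pi$. Hence

$$\|\pi\|_\infty\le1+\Delta+o(1),\qquad \max\psi+\min\psi\ge2+3\Delta .$$

Fix $\epsilon$ so small that $\max\psi+\min\psi>2\|\pi\|_\infty$. Divide $\mu$ by $\|\pi\|_\infty$ and translate its support into an interval $[0,P]$. Finally, take $a=(\max\psi-\min\psi)/2$, and choose $\lambda\in(1,2]$ and $\nu>0$ with $\lambda+2\nu\le(\max\psi+\min\psi)/2$. Then (4) holds. ■

*Proof of Lemma 2:* Let $g=(n,k)$ and let $g^+$ be the next section. For the last section, all terms involving $f_{g^+}$ are zero. Exchanging the order of summation gives

$$u_g=y_0-\sum_{g'}\min\{s_g,s_{g'}\}Q_{g'} .$$

Fix $j\in\mathcal G_g$, and let $l\in\mathcal G_{g'}$ with $g'=(n',k')$. If $g'\le g$, then $|\min\{s_j,s_l\}-s_{g'}|\le2\beta xm_{n'}$. If $g'>g$, then $\min\{s_j,s_l\}=s_j$ for every such $l$. Comparing with (1) and using (5),

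$$|y_j-u_g|\le\sum_{g'\le g}\beta\eta B'A_{n'}+2\beta xm_n|f_{g^+}|+2\beta x|q_j| .$$

By (5) and (6), $|f_{g^+}|\le BA_{n+1}\eta^2/(2xm_n)$. Hence $y_j=u_g+O(\eta A_n)$. The same computation applies to the buses beyond the last section.

By (6), $|u_g|\le3B\sum_{l=0}^nA_l\le(B'-1)A_n$. Thus $|y_j|\le B'A_n$, and the saturation is inactive. Sum (1) over $\mathcal G_g$, substitute $Q_g=f_g-f_{g^+}$ and multiply by $r_g$. By the intermediate value theorem, the average of the dead-zone terms over the group equals the value of $\operatorname{dz}_{a_g}$ at a point between the smallest and largest $y_j$. Therefore

$$\tau_g\dot w_g=-w_g+L_g\operatorname{dz}_{a_g}\!\big(u_g+O(\eta A_n)\big)+r_gf_{g^+}+r_g\tau_g\dot f_{g^+}. \tag{17}$$

For $k=1,2,3$, the ratio $r_g/r_{g^+}$ is at most $\beta\eta$, $\beta\eta^{-2}$ and $\beta\eta$, respectively. So $r_gf_{g^+}$ is $O(\eta A_n)$, $O(\eta^{-2}A_n)$ and $O(\eta A_n)$, respectively.

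By (1) and (5), $|\dot Q_{g'}|\le\eta B'A_{n'}/(xm_{n'}\tau_{g'})$. From one section to the next, this bound is multiplied by at most $\lambda\eta\le1/2$. Summing over $g'>g$ and using (5) gives

$$r_g\tau_g\dot f_{g^+}=O\big(L_gA_n\,\tau_g/\tau_{g^+}\big).$$

Here $\tau_g/\tau_{g^+}$ equals $\eta$, $\eta$ and $\eta^2$, respectively. For $k=1,2$, dividing (17) by $L_g$ gives (7). For $k=3$, equation (17) is (8). ■

*Proof of Theorem 2:* The bounds $\bar K_j$ are not used. Replace $K_j(s)$ by $(1-\epsilon)K_j(s)+\epsilon d_js$. As $\epsilon\to0$, the solutions converge on bounded time intervals. We may therefore assume that each $K_j$ is an increasing, $d_j$-Lipschitz bijection with a Lipschitz inverse. Define

$$\Phi_j(s)=\int_0^sK_j^{-1},\qquad W(q)=\tfrac12q^\top\widetilde Hq+\sum_j\Phi_j(q_j).$$

Each $\Phi_j$ is nonnegative, $C^1$ and $(1/d_j)$-strongly convex. Put $p_j=K_j^{-1}(q_j)$ and $\xi=-\widetilde Hq$. Then

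$$\partial_jW=p_j-\xi_j,\qquad \tau_j\dot q_j=K_j(y_j)-K_j(p_j),\qquad |y_j-\xi_j|\le\ell_j .$$

By the Cauchy–Schwarz inequality,

$$|(\widetilde Hv)_i|^2\le\widetilde h_{ii}\,v^\top\widetilde Hv\quad\text{for all }v. \tag{18}$$

It thus suffices to show that $2W\le E_1$ and $2W\le E_2$ along the solution.

*First bound.* Let $J_j=\int_{p_j}^{\xi_j}(K_j(s)-K_j(p_j))\,ds\ge0$. Since $\Phi_j(q_j)=q_jp_j-\int_0^{p_j}K_j$,

$$J_j=\Phi_j(q_j)-q_j\xi_j+\int_0^{\xi_j}K_j\ \ge\ \Phi_j(q_j)-q_j\xi_j .$$

Hence $\sum_jJ_j\ge W$. For every real $v$, the integral $\int_{y_j}^v(K_j(s)-K_j(y_j))\,ds$ lies in $[0,d_j(v-y_j)^2/2]$. Consequently,

$$\tau_j\dot q_j\,\partial_jW=-J_j+\int_{p_j}^{\xi_j}\big(K_j(s)-K_j(y_j)\big)ds\le-J_j+\tfrac12d_j\ell_j^2 .$$

Thus $\tau_{\max}\dot W\le-W+E_1/2$. Since $W$ starts at zero, $2W\le E_1$.

*Second bound.* For $S\subseteq\mathcal N$, let $q^S$ minimize $W$ among the vectors that agree with $q$ outside $S$, and put $W_S(q)=W(q^S)$. The function $W_S$ is $C^1$. Its partial derivatives are $\partial_jW(q^S)$, and they vanish for $j\in S$. Define

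$$\Lambda_S=2\Big(\sum_{j\in S}d_j\ell_j^2\Big)\prod_{j\in S}\big(1+2d_j\widetilde h_{jj}\big),\qquad V=\max_S\,(2W_S+\Lambda_S).$$

For $j\notin S$,

$$\Lambda_{S\cup\{j\}}-\Lambda_S\ge2d_j\big(\ell_j^2+\widetilde h_{jj}\Lambda_S\big)\ge d_j\Big(\ell_j+\sqrt{\widetilde h_{jj}\Lambda_S}\Big)^2. \tag{19}$$

Let $S$ attain the maximum, let $j\notin S$, and put $\gamma=\partial_jW(q^S)=p_j+(\widetilde Hq^S)_j$. Comparing $S$ with the empty set gives

$$(q-q^S)^\top\widetilde H(q-q^S)\le2(W-W_S)\le\Lambda_S .$$

By (18),

$$|\gamma-(p_j-y_j)|\le\ell_j+\sqrt{\widetilde h_{jj}\Lambda_S}. \tag{20}$$

Strong convexity of $\Phi_j$, followed by comparison of $S$ with $S\cup\{j\}$, gives

$$d_j\gamma^2\ge2\big(W_S-W_{S\cup\{j\}}\big)\ge\Lambda_{S\cup\{j\}}-\Lambda_S .$$

By (19) and (20), $|\gamma|\ge|\gamma-(p_j-y_j)|$. Hence $\gamma(p_j-y_j)\ge0$, and monotonicity of $K_j$ gives $\gamma\dot q_j\le0$.

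Thus $\dot W_S\le0$ for every maximizing set $S$. The function $V(q(t))$ is locally Lipschitz and has a nonpositive derivative almost everywhere. Therefore $2W\le V\le V(0)=\Lambda_{\mathcal N}=E_2$. ■
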